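# A Square-Root Law for Separated Waves in the Competitive Multi-Virus SIR Model on Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which sequences of waves the aggregated symptom curve of a node can display in the continuous-time networked competitive multi-virus susceptible-infected-recovered (SIR) model, when the number of viruses and all of their rates are free. We consider outbreaks that start from vanishing seeds, have vanishing troughs between waves, and leave at least a fraction $\sigma>0$ of every node susceptible. Counting individuals allows on the order of $1/H$ waves of height $H$. First, we show that in a single population the largest possible number is $(1+o(1))(1-\sqrt\sigma)/\sqrt{2H}$ as $H\to0$. Second, we prove that over reciprocal networks with given population sizes the largest number is again of order $H^{-1/2}$, and we determine its leading constant to within 4%. The infection has to subside between waves only at the measured node. Finally, we show that without reciprocity, or with $\sigma=0$, two nodes can produce every sequence of waves that counting allows.

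## I. Introduction

Epidemics often arrive in waves, and a succession of competing variants is one of the usual explanations. The explanation is flexible, because each new variant brings its own infection rates, healing rates, and probability of causing symptoms. One may therefore suspect that enough variants can account for any succession of waves, as long as there are people left to infect.

A natural setting for this question is the networked competitive multi-virus SIR model of Zhang, Gracy, Başar, and Paré [1], [2]. Any number of viruses draw on the same susceptible individuals, and each node reports only the total fraction of its population with symptoms. For given parameters, [1] studies eradication, observability, and state estimation. Here we leave the parameters free and ask what the model itself forbids the reported curve to do.

Much is known about the shape of the curve for one virus. In a single population it has at most one peak, and the near-threshold analysis of Kermack and McKendrick [3] shows that the height of a small peak is quadratic in the number of individuals infected. A parameter-free bound on the overshoot is given in [4]. On networks, threshold behavior is treated in [5]. Alutto et al. [6] prove that, for a rank-one infection matrix, the curve of a node changes monotonicity at most twice, and they observe more peaks numerically at higher rank. For several viruses, final sizes on random networks have been computed for two successive pathogens [7], two concurrent pathogens [8], and any number of successive strains [9]. Successive waves of up to eleven strains with partial cross-immunity are simulated in [10].

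To our knowledge, no bound on the waves has been given that holds for every number of viruses and all rates, other than the one obtained by counting individuals. The one-virus computation does not supply such a bound. Viruses can overlap, one virus can end the wave of another, and on a network an infection can be stored at one node and delivered to another much later.

### A. Paper Contributions

The contributions, all for the continuous-time model, are as follows.

i) For a single population, we bound the height of a wave by the square of the loss in susceptible level, for any mixture of viruses; see Theorem 1. This gives an upper estimate of the susceptible level that needs no model parameters; see Corollary 1.

ii) We extend the quadratic bound to reciprocal networks whose susceptible levels stay above some $\sigma>0$. Its error term vanishes with the seeds and with the troughs of the one measured curve; see Theorem 2.

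iii) Under the same assumptions, we show that small separated waves of heights $H_1,\dots,H_L$ are limited by $\sum_l\sqrt{H_l}$. Asymptotically, the largest possible value of this sum lies between $A$ and $1.04A$, where
$$A=\frac{1-\sigma^{1/2}}{\sqrt2}+(1-\sigma^{1/4})\sum_{i=2}^n\pi_i^{1/4}\tag{1}$$
and $\pi_i$ is the size of node $i$ relative to the measured node. For a single population it equals $A$; see Theorem 3.

iv) We show that, with at least two nodes, dropping either reciprocity or $\sigma>0$ leaves $\sum_lH_l\le1-\sigma$ as the only constraint; see Theorem 4.

### B. Paper Outline

Section II gives the model, preliminary results, and the problems. Sections III and IV bound a single wave, in one population and on a reciprocal network. Section V treats sequences of waves, and Section VI concludes.

### C. Notation

We write $[n]=\{1,\dots,n\}$ and $v_+=\max\{v,0\}$. The $\ell^1$ norm is $|\cdot|$, and $\mathbf 1$ is the all-ones vector. Inequalities and positive parts of vectors and matrices are entrywise. A matrix is Metzler if its off-diagonal entries are nonnegative. The letter $C$ denotes constants that depend only on $n$, $\pi$, and $\sigma$, and that may change from line to line. They never depend on the number of viruses or on their rates.

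## II. Background

In this section, we recall the model of [1], collect three elementary facts, and define a sequence of waves.

### A. System Model

There are $n\ge1$ nodes and $m\ge1$ viruses. Let $s_i$ be the susceptible fraction of node $i$, and $x_i^k$ the fraction infected by virus $k$. With $S=\operatorname{diag}(s_i)$, $B^k=(\beta_{ij}^k)$, and $\Gamma^k=\operatorname{diag}(\gamma_i^k)$, the dynamics are
$$\dot s_i=-s_i\sum_{k=1}^m(B^kx^k)_i,\qquad \dot x^k=(SB^k-\Gamma^k)x^k.\tag{2}$$
The remaining individuals are recovered. Node 1 is measured, and its symptom curve is
$$y(t)=\sum_{k=1}^mc^kx_1^k(t).$$

**Assumption 1.** For all $i,j,k$, we have $\beta_{ij}^k\ge0$, $\gamma_i^k>0$, $c^k\in(0,1]$, $s_i(0)>0$, $x_i^k(0)\ge0$, and $s_i(0)+\sum_kx_i^k(0)\le1$.

**Assumption 2** (reciprocity). For given population sizes $\pi_1=1$ and $\pi_2,\dots,\pi_n>0$, we have $\pi_i\beta_{ij}^k=\pi_j\beta_{ji}^k$ for all $i,j,k$.

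Assumption 1 is in force throughout. Assumption 2 holds when a contact between two individuals transmits equally well in both directions. Each virus may still have its own contact graph and its own node-dependent healing rates.

Each $s_i$ is positive and nonincreasing, and
$$\sum_k\int_0^t(B^kx^k)_i\,d\tau=\log\frac{s_i(0)}{s_i(t)}.\tag{3}$$
The level $x_i^k$ is positive for all $t>0$ if node $i$ is accessible from the seed $x^k(0)$ in the graph of $B^k$. Otherwise it is identically zero. Whenever we discuss one virus, we restrict its vectors and matrices to the nodes that it reaches.

### B. Preliminaries

The first lemma is the standard comparison principle for positive systems. It follows from the Peano–Baker series after adding a multiple of the identity.

**Lemma 1.** Let $\dot x=M(t)x$ with $M(t)$ continuous and $x(0)\ge0$. If $M_1\le M(t)\le M_2$ and $M_1$ is Metzler, then $0\le e^{M_1t}x(0)\le x(t)\le e^{M_2t}x(0)$.

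**Lemma 2.** If $m=1$, then $S(\infty)B-\Gamma$ is Hurwitz on the nodes reached, and $x(t)\to0$.

*Proof:* Since $\frac{d}{dt}(s_i+x_i)=-\gamma_ix_i$, the function $x$ is integrable. By Lemma 1, $x(1+t)\ge e^{(S(\infty)B-\Gamma)t}x(1)$, and all entries of $x(1)$ are positive. Hence this nonnegative matrix exponential is integrable, so the matrix is Hurwitz. The same then holds for $S(T)B-\Gamma$ with $T$ large, and Lemma 1 gives $x(t)\to0$. ∎

**Lemma 3.** Let $\nu$ be a nonzero finite measure on a bounded interval, with mean $\theta$. For every real $v_0$,
$$\int(v-\theta)_+\,d\nu\le\frac14\int|v-v_0|\,d\nu+\frac14\Big(\int d\nu\int(v-v_0)^2\,d\nu\Big)^{1/2}.$$

*Proof:* Normalize $\nu$ to have mass one. Let $\chi$ be the indicator of $\{v>\theta\}$, let $q=\int\chi\,d\nu$, and let $\psi=|\chi-q|$. The left side equals $\int(v-v_0)(\chi-q)\,d\nu$, which is at most $\int|v-v_0|\psi\,d\nu$. Since $\int\psi\,d\nu=2q(1-q)$ and $\int\psi^2d\nu=q(1-q)$, we have $\int(\psi-\frac14)^2d\nu=\frac1{16}$. Write $\psi=\frac14+(\psi-\frac14)$ and apply the Cauchy–Schwarz inequality. ∎

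### C. Problem Formulation

**Definition 1.** Fix $n$ and $\sigma\in[0,1)$. A list of positive heights $(H_1,\dots,H_L)$ is *attainable* if, for every $\eta>0$, there are a number of viruses, parameters, an initial state, and times $0\le t_0<\dots<t_L$ such that

1. $s_i(0)\ge1-\eta$ and $s_i(t_L)\ge\sigma-\eta$ for all $i$;
2. $y(t_l)\le\eta$ for $l=0,\dots,L$;
3. $y$ reaches $H_l-\eta$ on $[t_{l-1},t_l]$ for every $l\in[L]$.

The list is *reciprocally attainable* if the parameters can be chosen to satisfy Assumption 2.

Nothing is assumed about which viruses cause which wave, or about the infection levels of the other nodes at the times $t_l$. We address the following problems.

(i) How far must the susceptible levels fall during a wave of a given height?

(ii) Which lists are attainable, and which are reciprocally attainable?

(iii) What is the largest number $N(H)$ of waves of equal height $H$ that is reciprocally attainable?

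## III. Single-Population Analysis

In this section, $n=1$ and we drop the node index. The idea is to compare each virus with its reflection in time, which eliminates the healing rates.

**Theorem 1.** Consider (2) with $n=1$. For all $0\le\tau\le t$,
$$y(t)-\sqrt{y(t-\tau)\,y(t+\tau)}\le\frac{\big(s(t-\tau)-s(t+\tau)\big)^2}{8\,s(t+\tau)}.\tag{4}$$

*Proof:* For $u\in[0,\tau]$, put
$$z^k(u)=\sqrt{x^k(t-u)\,x^k(t+u)},\qquad D(u)=s(t-u)-s(t+u).$$
By (2), $\frac{d}{du}z^k=-\frac12\beta^kDz^k$. By (2) and the arithmetic–geometric mean inequality,
$$\frac{dD}{du}\ge s(t+\tau)\sum_k\beta^k\big(x^k(t-u)+x^k(t+u)\big)\ge2s(t+\tau)\sum_k\beta^kz^k.$$
Since $c^k\le1$ and $D\ge0$, it follows that
$$-\frac{d}{du}\sum_kc^kz^k\le\frac{D}{4s(t+\tau)}\frac{dD}{du}.$$
Integrate over $[0,\tau]$. The sum $\sum_kc^kz^k$ equals $y(t)$ at $u=0$. At $u=\tau$ it is at most $\sqrt{y(t-\tau)y(t+\tau)}$, by the Cauchy–Schwarz inequality. ∎

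To apply (4) to a wave on $[a,b]$, let $Y=y(t)$ be the maximum of $y$ on this interval, and let $\tau$ be the distance from $t$ to the nearer endpoint. We obtain
$$Y-\sqrt{Y\max\{y(a),y(b)\}}\le\frac{(s(a)-s(b))^2}{8s(b)}.\tag{5}$$

**Remark 1.** In a single population the troughs need not be deep. If a peak exceeds both neighboring troughs by $H$, then the left side of (5) is at least $H/2$. Hence at most $(1-\sigma)/(2\sqrt{\sigma H})$ such peaks occur while $s\ge\sigma>0$.

**Corollary 1.** If $n=1$ and $y(0)>0$, then
$$\sqrt{s(t)}\le\sqrt{s(0)}-\frac12\int_0^t\sqrt{\big(\dot y^2/y-\ddot y\big)_+}\,d\tau,$$
with equality when $m=1$ and $c^1=1$.

*Proof:* Dividing (4) by $\tau^2/2$ and letting $\tau\to0$ gives $\dot y^2/y-\ddot y\le\dot s^2/s$. Take square roots of the positive parts and integrate. If $m=1$ and $c^1=1$, both sides of this differential inequality equal $(\beta^1x^1)^2s$. ∎

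Since $s(0)\le1$, Corollary 1 certifies a minimum attack rate from the symptom curve alone. Its differential form can also be derived from the Price equation for the mean growth rate of the strains [11].

## IV. Reciprocal Network Analysis

In this section, we extend the quadratic bound to networks. Define
$$\phi_1(v)=(8v)^{-1/2},\qquad\phi_i(v)=\tfrac14\pi_i^{1/4}v^{-3/4}\quad(i\ge2),\qquad\mu=\tfrac12+\tfrac1{\sqrt3}.$$
The constant in (1) is then $A=\sum_i\int_\sigma^1\phi_i(v)\,dv$.

Let Assumption 2 hold, and fix $0\le a<b$ with $s(b)\ge\sigma\mathbf 1$ and $\sigma>0$. Consider one virus that reaches node 1, and drop its index. The other viruses affect it only through $s$. Put
$$g=Bx,\qquad U=\int_a^bx\,dt,\qquad Q=|x(0)|+\int_0^b|g|\,dt.$$
All entries of $U$ are positive, $|BU|\le Q$, and $|x(t)|\le Q$ on $[0,b]$.

We freeze each susceptible level at the average that this virus encounters. Choose $\theta_i\in[s_i(b),s_i(a)]$ with $\int_a^b(s_i-\theta_i)g_i\,dt=0$, and set
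$$\Theta=\operatorname{diag}(\theta_i),\qquad V=\operatorname{diag}\big(2x_i(b)/U_i\big),\qquad M=\Theta B-\Gamma-V.$$
By Assumption 2, the Metzler matrix $M$ is self-adjoint for the inner product $\langle u,v\rangle=\sum_i\pi_iu_iv_i/\theta_i$. The associated norm $\|\cdot\|$ is equivalent to $|\cdot|$ up to constants $C$. Finally, let
$$p_i=\sup_{T>0}(e^{MT})_{1i}.$$

**Lemma 4.** The matrix $M$ is negative semidefinite for $\langle\cdot,\cdot\rangle$, and
$$\int_0^\infty e^{Mu}\big(x(a)+x(b)\big)\,du\le U,\qquad p_i\le8s_i(b)\,\phi_i(s_i(b))^2.\tag{6}$$

*Proof:* Integrating (2) gives $(\Theta B-\Gamma)U=x(b)-x(a)$, and hence $MU=-x(a)-x(b)$. Therefore
$$e^{MT}U+\int_0^Te^{Mu}\big(x(a)+x(b)\big)\,du=U.$$
Both terms on the left are nonnegative. This gives the first inequality in (6). It also shows that $e^{MT}$ is bounded, so $M$ has no positive eigenvalue.

Let $W=\operatorname{diag}(\pi_i/\theta_i)$. The symmetric matrix $P=W^{1/2}e^{MT}W^{-1/2}$ has its spectrum in $[0,1]$, so $P-\frac12I$ has operator norm at most $\frac12$. Thus $P_{11}\le1$, and $P_{1i}\le\frac12$ for $i\ne1$. It follows that $p_1\le1$ and, for $i\neq1$, that $p_i\le\frac12(\pi_i\theta_1/\theta_i)^{1/2}\le\frac12(\pi_i/s_i(b))^{1/2}$. These are the stated bounds. ∎

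The other nodes may be heavily infected at the times $a$ and $b$. The next lemma shows that, if the seed is small and node 1 is quiet at such a time, then little of this infection can be delivered to node 1 under $M$.

**Lemma 5.** For $t_*\in\{a,b\}$, every node $i$, and every integer $R\ge1$,
$$p_i\,x_i(t_*)\le(R/\sigma)^Rx_1(t_*)+C|x(0)|+CQR^{-1/2}.$$

*Proof:* Put $v=x(t_*)$ and fix $T>0$. It suffices to bound $(e^{MT}v)_1$ by the right side.

Expand by the number of transmissions:
$$e^{(\zeta\Theta B-\Gamma-V)T}=\sum_{r\ge0}\zeta^rK_r(T).$$
Here $K_r(T)$ is $T^r$ times the integral of
$$e^{-(\Gamma+V)Tu_0}\,\Theta B\,e^{-(\Gamma+V)Tu_1}\cdots\Theta B\,e^{-(\Gamma+V)Tu_r}$$
over the simplex $u_0+\dots+u_r=1$. Hence $K_r(T)$ is nonnegative and self-adjoint, and $K_r(T)/T^r$ is entrywise nonincreasing in $T$. Moreover, $\sum_{r+r'=q}K_r(T)K_{r'}(T)=K_q(2T)$.

Let $t'=\max\{0,t_*-T/R\}$, and put
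$$w=\sum_{r>R}K_r(T)v,\qquad z=\big(v-x(t')\big)_+.$$
Since $v\le z+x(t')$,
$$e^{MT}v\le w+e^{MT}z+\sum_{r\le R}K_r(T)x(t').\tag{7}$$
We bound the three terms in turn.

*Long transmission chains.* Differentiating the expansion at $\zeta=1$ gives $\sum_qqK_q(2T)=\int_0^{2T}e^{M(2T-u)}\Theta Be^{Mu}du$. Therefore
$$\|w\|^2\le\sum_{q>2R}\langle v,K_q(2T)v\rangle\le\frac1{2R}\int_0^{2T}\langle e^{M(2T-u)}v,\Theta Be^{Mu}v\rangle\,du.$$
By Lemma 4, $\|e^{M(2T-u)}v\|\le\|v\|\le CQ$ and $\int_0^\infty|Be^{Mu}v|\,du\le|BU|\le Q$. Hence $\|w\|^2\le CQ^2/R$.

*Recent infections.* We have $0\le z\le v$, and $z\le\int_{t'}^{t_*}Bx\,dt$ because $\dot x\le Bx$. The norm $\|e^{Mu}z\|$ is nonincreasing in $u$. Using (6) and then Assumption 2,
$$T\|e^{MT}z\|^2\le\int_0^\infty\langle z,e^{2Mu}z\rangle\,du\le\frac12\langle z,U\rangle\le\frac1{2\sigma}\sum_j\pi_j(BU)_j\int_{t'}^{t_*}x_j\,dt\le\frac{CQ^2T}{R}.$$

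*Older infections.* If $t'=0$, the last term of (7) is at most $e^{MT}x(0)$, whose norm is at most $C|x(0)|$. Otherwise $t_*-t'=T/R$. On $[t',t_*]$ we have $SB-\Gamma\ge\sigma\Theta B-\Gamma-V$, so Lemma 1 gives
$$v\ge\sum_{r\ge0}\sigma^rK_r(T/R)\,x(t')\ge(\sigma/R)^R\sum_{r\le R}K_r(T)\,x(t').$$
In this case the first entry of the last term of (7) is at most $(R/\sigma)^Rv_1$. ∎

We can now sum over the viruses.

**Theorem 2.** Consider (2) under Assumptions 1 and 2. Let $0\le a<b$, and suppose that $s(b)\ge\sigma\mathbf 1$ with $\sigma>0$. Then, for all $t\in[a,b]$,
$$y(t)\le\mu\sum_{i=1}^n\phi_i(s_i(b))^2\big(s_i(a)-s_i(b)\big)^2+CE.\tag{8}$$
Here one may take $E=\sum_k(|x^k(a)|+|x^k(b)|)$. For any integer $R\ge1$, one may also take
$$E=(R/\sigma)^R\big(y(a)+y(b)\big)+\sum_k|x^k(0)|+R^{-1/2}.\tag{9}$$

*Proof:* For a virus that reaches node 1, write (2) as $\dot x=Mx+(S-\Theta)g+Vx$. Variation of constants and $VU=2x(b)$ give
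$$x_1(t)\le\sum_ip_i\int_a^b(s_i-\theta_i)_+\,g_i\,d\tau+\sum_ip_i\big(x_i(a)+2x_i(b)\big).\tag{10}$$
Restore the index $k$, multiply by $c^k\le1$, and sum over $k$.

By Lemma 4, the last sum in (10) contributes at most $CE$ for the first choice of $E$. By Lemma 5, the same holds for the choice (9), since (3) gives $\sum_kQ^k\le n+n\log(1/\sigma)$.

For the first sum, fix $i$ and put $\Delta=s_i(a)-s_i(b)$. Let $\nu^k$ be the image of the measure $g_i^k\,d\tau$ on $[a,b]$ under the map $s_i$. If $\nu^k\ne0$, its mean is $\theta_i^k$. By (3), the sum of these measures over all viruses is $dv/v$ on $[s_i(b),s_i(a)]$, which is at most $dv/s_i(b)$.

Apply Lemma 3 to each $\nu^k$, with $v_0$ the midpoint of this interval. The Cauchy–Schwarz inequality in $k$ then gives
$$\sum_k\int_a^b(s_i-\theta_i^k)_+\,g_i^k\,d\tau\le\frac1{4s_i(b)}\Big(\frac{\Delta^2}4+\frac{\Delta^2}{\sqrt{12}}\Big)=\frac{\mu\Delta^2}{8s_i(b)}.$$
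The bound on $p_i$ in (6) does not depend on $k$, so (8) follows. ∎

**Remark 2.** With the choice (9), Theorem 2 is a statement about the records of one node. Consider an outbreak with small seeds. If that node sees a wave of height $H$ between sufficiently deep troughs, then some node has lost at least a constant times $\sqrt H$ of its susceptible level in the meantime.

## V. Attainable Wave Sequences

In this section, we construct outbreaks that nearly meet the preceding bounds, and then answer problems (ii) and (iii). We first show that single-virus outbreaks can be run one after another by separating their time scales, a device familiar from [7], [8].

**Lemma 6.** Suppose that, for each $k\in[L]$, virus $k$ spreading alone from the state $(s^{k-1},\xi^k)$ has limit $(s^k,0)$ and an output that reaches $H_k$. Suppose also that $s^0+\sum_k\xi^k\le\mathbf 1$. Multiply all rates of virus $k$ by the $k$-th power of $\lambda>0$, and start (2) from $(s^0,\xi^1,\dots,\xi^L)$.

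Then, for every $\eta>0$ and all small $\lambda$, there are times $0=t_0<\dots<t_L$ such that $y(t_l)\le\eta+\sum_k|\xi^k|$, the output reaches $H_l-\eta$ on $[t_{l-1},t_l]$, and $|s(t_L)-s^L|\le\eta$.

*Proof:* By Lemmas 1 and 2, there is $\varepsilon^*>0$ with the following property. Once $s\le s^k+\varepsilon^*\mathbf 1$, all later values of $|x^k|$, and the remaining cumulative force of infection of virus $k$, are at most a constant times the current value of $|x^k|$. The constant does not depend on $\lambda$. Constants in this proof may depend on the given viruses.

Let $P_l=(s^l,0,\dots,0,\xi^{l+1},\dots,\xi^L)$. Given a tolerance $\varepsilon_l$, choose $T_l$ so that virus $l$, alone and at its original speed, has reached $H_l$ by time $T_l$ and is then within $\varepsilon_l/2$ of its limit. Suppose that the joint state is within $\varepsilon_{l-1}\le\varepsilon^*$ of $P_{l-1}$, and run (2) for a time $T_l/\lambda^l$.

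During this run, the viruses $k<l$ have levels and cumulative forces $O(\varepsilon_{l-1})$, because $s^{l-1}\le s^k$. The viruses $k>l$ change by $O(\lambda)$ and have cumulative forces $O(\lambda)$. By Gronwall's inequality in the time unit of virus $l$, the pair $(s,x^l)$ stays within $O(\varepsilon_{l-1}+\lambda)$ of the single-virus solution. If $\varepsilon_{l-1}$ and $\lambda$ are small, the output therefore reaches $H_l-\eta$, and the run ends within $\varepsilon_l$ of $P_l$.

Start with $\varepsilon_L=\eta$, and choose $T_L,\varepsilon_{L-1},T_{L-1},\dots$ in this order, with every tolerance at most $\eta$. Choose $\lambda$ last. ∎

The next lemma produces one wave at node 1, paid for by the susceptible individuals of a chosen node $j$. We call $j$ the driver.

**Lemma 7.** Let $\sigma>0$. There is $\delta_0=\delta_0(n,\pi,\sigma)>0$ such that the following holds for all $\bar s\in[\sigma,1)^n$, $j\in[n]$, and $0<\delta\le\delta_0$. There is a virus satisfying Assumption 2 that, alone from $\bar s$ and from any sufficiently small positive seed at node $j$, gives
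$$s_j(\infty)\ge\bar s_j-2\delta,\qquad s_i(\infty)\ge\bar s_i-C\delta^{3/2}\quad(i\ne j),$$
$$\sqrt{\max y}\ge2\delta\,\phi_j(\bar s_j)\,\alpha\,(1-C\sqrt\delta).$$
Here $\alpha=1$ if $j=1$, and $\alpha=\bar s_1^{1/4}$ otherwise.

*Proof:* Take $\delta_0\le\sigma/4$, $c=1$, and $\theta=\bar s_j-\delta$. All infection rates not listed below are zero.

*Case $j=1$.* Take $\beta_{11}=1$ and $\gamma_1=\theta$. Then
$$x_1=x_1(0)+\int_{s_1}^{\bar s_1}\frac{v-\theta}{v}\,dv.$$
The integral is negative at $s_1=\theta-\delta$, so this level is never reached when the seed is small. Since $x_1\to0$, the level $s_1$ must cross $\theta$. At that moment, $x_1\ge\delta^2/(2\bar s_1)=(2\delta\phi_1(\bar s_1))^2$.

*Case $j\ne1$.* Put $\omega=\delta^{-1/2}$ and $\rho=(\pi_j\bar s_1/\theta)^{1/2}$, and take
$$\beta_{jj}=\frac1\delta,\quad\beta_{1j}=\frac{\omega\rho}{\bar s_1},\quad\beta_{j1}=\frac{\omega}{\rho\theta},\quad\gamma_j=\frac\theta\delta+\omega,\quad\gamma_1=\omega.$$
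Then $\beta_{1j}=\pi_j\beta_{j1}$, as required. Write
$$s_j=\theta+\delta u,\qquad s_1=\bar s_1(1-f),\qquad x_j=\delta^2X,\qquad x_1=\delta^2\rho Z,$$
and put $G=X+\delta\omega Z/\theta$. The dynamics become
$$\dot X=uG+\omega(Z-X),\qquad\dot Z=\omega(X-Z)-\omega fX,$$
$$\dot u=-s_jG,\qquad\dot f=(1-f)\,\omega\rho\,\delta^2X/\bar s_1.$$
Initially $u=1$, $f=Z=0$, and $X=\varepsilon\le\delta$. Adding the first two equations and integrating gives
$$X+Z=\varepsilon+\int_u^1\frac{v\,dv}{\theta+\delta v}-\omega\int_0^tfX\,d\tau.\tag{11}$$

The first integral is negative at $u=-1$, so $u>-1$ at all times when $\varepsilon$ is small. Consequently $s_j\ge\sigma/2$, $X+Z\le C$, and $\int_0^tX\,d\tau\le C(1-u)$. It follows that $f\le C\delta^{3/2}(1-u)$, which completes the bounds on $s(\infty)$.

The last term of (11) is at most $C\delta(1-u)^2$ in absolute value. For $u\ge0$, the first integral is at least $(1-u)/2$. For small $\delta_0$, therefore, $X+Z\ge\varepsilon$ as long as $u\ge0$. Since $X+Z\to0$, there is a time at which $u=0$. At that time,
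$$X+Z\ge\frac1{2\bar s_j}-C\delta.$$

Finally, $\frac{d}{dt}(X-Z)=-2\omega(X-Z)+uG+\omega fX$, and the last two terms are bounded by $C$. Thus $|X-Z|\le C\sqrt\delta$ at all times. When $u=0$, we obtain
$$y=\delta^2\rho Z\ge\tfrac14\delta^2(\pi_j\bar s_1)^{1/2}\,\bar s_j^{-3/2}(1-C\sqrt\delta),$$
which is the claim. ∎

We now present the main result.

**Theorem 3.** Fix $n$, $\pi$, and $\sigma\in(0,1)$, and let $A$ be as in (1). Put $\kappa=1$ if $n=1$, and $\kappa=\sqrt\mu<1.04$ if $n\ge2$. There is a constant $C_0=C_0(n,\pi,\sigma)$ such that the following hold for every list, with $H_*=\max_lH_l$.

1. If the list is reciprocally attainable, then $\sum_l\sqrt{H_l}\le\kappa A+C_0H_*^{1/4}$.
2. If $\sum_l\sqrt{H_l}\le A-C_0H_*^{1/4}$, then the list is reciprocally attainable.

In particular, as $H\to0$,
$$\frac{A}{\sqrt H}-O(H^{-1/4})\le N(H)\le\frac{\kappa A}{\sqrt H}+O(H^{-1/4}).$$

*Proof:* Put $\varepsilon=H_*^{1/4}$.

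*Statement 1.* Take outbreaks as in Definition 1 with $\eta\to0$. Along a subsequence, each $s_i(t_l)$ has a limit $s_i^l$, and $1\ge s_i^0\ge\dots\ge s_i^L\ge\sigma$. Put $\Delta_i^l=s_i^{l-1}-s_i^l$.

If $n=1$, apply (5) on $[t_{l-1},t_l]$ and let $\eta\to0$. If $n\ge2$, apply (8) and (9) with $\sigma/2$ in place of $\sigma$, noting that the seeds total at most $n\eta$. Let $\eta\to0$, and then let $R\to\infty$. In both cases,
$$\sqrt{H_l}\le\kappa\Big(\sum_i\big(\phi_i(s_i^l)\Delta_i^l\big)^2\Big)^{1/2}\le\kappa\sum_i\phi_i(s_i^l)\Delta_i^l.$$

At most $n/\varepsilon$ waves have $\Delta_i^l>\varepsilon$ for some $i$, and together they contribute at most $n\varepsilon$ to $\sum_l\sqrt{H_l}$. For the other waves, the Lipschitz continuity of $\phi_i$ on $[\sigma,1]$ gives
$$\phi_i(s_i^l)\Delta_i^l\le\int_{s_i^l}^{s_i^{l-1}}\phi_i(v)\,dv+C\varepsilon\Delta_i^l.$$
Summing over $i$ and $l$ proves the statement.

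*Statement 2.* The hypothesis implies $\varepsilon\le A/C_0$, so we can make $\varepsilon$ as small as needed by taking $C_0$ large. Start from $s^0=(1-\eta')\mathbf 1$ with $0<\eta'\le\min\{\eta/2,\varepsilon\}$. Build a chain of single-virus outbreaks by Lemma 7, with seeds totalling at most $\eta'$.

Use the drivers in the order $n,n-1,\dots,1$, and move to the next one as soon as the current one falls below $\sigma+\varepsilon$. For wave $l$, with driver $j$ and current levels $\bar s$, define $\delta$ by
$$2\delta\,\phi_j(\bar s_j)=(1+C_1\varepsilon)\sqrt{H_l}.$$
The constant $C_1$ is fixed below, and $C_0$ is then taken so large that $C_1\varepsilon\le1$. Thus $\delta\le C\sqrt{H_l}\le C\varepsilon^2$, and no driver falls below $\sigma$.

The only node that is ever infected while it is not the driver is node 1. Before its turn it loses at most $C\sum_lH_l^{3/4}\le C\varepsilon$. Hence $\alpha\ge1-C\varepsilon$ in every application of Lemma 7. We can therefore fix $C_1=C_1(n,\pi,\sigma)$ so that wave $l$ reaches $H_l$.

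Wave $l$ lowers $\int_\sigma^{s_j}\phi_j(v)\,dv$ by at most $2\delta\phi_j(\bar s_j-2\delta)\le(1+C\varepsilon)\sqrt{H_l}$. If all the drivers were used up, these decrements would total at least $A-C\varepsilon$. They total at most $(1+C\varepsilon)(A-C_0\varepsilon)$, which is smaller when $C_0$ is large. So the chain delivers all $L$ waves, and Lemma 6 combines them into one outbreak. ∎

Both reciprocity and the condition $\sigma>0$ are needed in Theorem 3.

**Theorem 4.** Let $n\ge2$ and $\sigma\in[0,1)$. A list is attainable if and only if $\sum_lH_l\le1-\sigma$. If $\sigma=0$, then every attainable list is reciprocally attainable, for every $\pi$.

*Proof:* By (2), $\dot y\le-\dot s_1$. Hence $H_l-2\eta\le s_1(t_{l-1})-s_1(t_l)$ in Definition 1. Summing over $l$ and letting $\eta\to0$ proves necessity.

For sufficiency, let $\eta\in(0,1)$. Put $s^0=(1-\eta/4)\mathbf 1$ and $s_1^l=s_1^{l-1}-(1-\eta/2)H_l$. Then $s_1^L>\max\{0,\sigma-\eta\}$. Give virus $l$ a small seed $\xi$ at node 2, and take
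$$c=1,\qquad\gamma_2=1,\qquad\beta_{12}=\xi^{-1}\log(s_1^{l-1}/s_1^l),$$
with all other infection rates zero. Alone, this virus has $x_2=\xi e^{-t}$. It takes $s_1$ from $s_1^{l-1}$ to $s_1^l$ along a path that does not depend on $\gamma_1$. As $\gamma_1\to0$, its peak output tends to $s_1^{l-1}-s_1^l\ge H_l-\eta/2$. Lemma 6, with a sufficiently small tolerance, now gives attainability.

If $\sigma=0$, make these viruses reciprocal by setting $\beta_{21}=\beta_{12}/\pi_2$. Precede them by a virus confined to node 2, with $\beta_{22}/\gamma_2$ so large that it leaves $s_2\le\zeta$. As $\zeta\to0$, each later outbreak converges on bounded time intervals to the one above. Its final value of $s_1$ converges as well, since $\xi\le\int_0^\infty x_2\,dt\le\xi+\zeta$. Choose $\zeta$ small and apply Lemma 6 again. ∎

**Remark 3.** For a sense of scale, take $\sigma=1/2$ and $H=10^{-4}$. The leading term of $N(H)$ is about 21 for a single population. For five reciprocal nodes of equal size, the leading terms of the two bounds are about 84 and 88. We have not evaluated the constants in the error terms. Without reciprocity, two nodes attain exactly 5000 waves.

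**Remark 4.** Each construction uses a bounded time interval and tolerates small perturbations. Adding a small multiple of $\pi_j$ to every $\beta_{ij}^k$ preserves reciprocity, so Theorems 3 and 4 also hold when every contact graph must be strongly connected. The constructions carry over to the Euler discretization studied in [1] when the sampling parameter is small enough. The square-root upper bounds are proved here for continuous time only.

## VI. Conclusion

This paper has shown that adding viruses does not make the competitive SIR model arbitrarily flexible. On reciprocal networks whose nodes keep a positive susceptible fraction, separated waves that grow from vanishing seeds are limited by the sum of the square roots of their heights. We have found the small-wave limit of this sum exactly for a single population, and to within 4% for networks. With at least two nodes, removing reciprocity or allowing a node to be exhausted leaves only the counting constraint.

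Two questions remain open. The factor $\mu$ enters only through Lemma 3, and we do not know whether it can be replaced by 1 when $n\ge2$. In addition, (9) is useful only for very deep troughs, so we have not determined how many shallow waves one node of a reciprocal network can display.

## References

[1] C. Zhang, S. Gracy, T. Başar, and P. E. Paré, "Analysis, control, and state estimation for the networked competitive multi-virus SIR model," arXiv:2305.09068, 2023.

[2] C. Zhang, S. Gracy, T. Başar, and P. E. Paré, "A networked competitive multi-virus SIR model: Analysis and observability," *IFAC-PapersOnLine*, vol. 55, no. 13, pp. 13–18, 2022.

[3] W. O. Kermack and A. G. McKendrick, "A contribution to the mathematical theory of epidemics," *Proceedings of the Royal Society of London A*, vol. 115, pp. 700–721, 1927.

[4] M. M. Nguyen, A. S. Freedman, S. A. Ozbay, and S. A. Levin, "Fundamental bound on epidemic overshoot in the SIR model," arXiv:2303.01650, 2023.

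[5] W. Mei, S. Mohagheghi, S. Zampieri, and F. Bullo, "On the dynamics of deterministic epidemic propagation over networks," *Annual Reviews in Control*, vol. 44, pp. 116–128, 2017.

[6] M. Alutto, L. Cianfanelli, G. Como, and F. Fagnani, "On the dynamic behavior of the network SIR epidemic model," arXiv:2309.14583, 2023.

[7] M. E. J. Newman, "Threshold effects for two pathogens spreading on a network," *Physical Review Letters*, vol. 95, 108701, 2005.

[8] B. Karrer and M. E. J. Newman, "Competing epidemics on complex networks," *Physical Review E*, vol. 84, 036106, 2011.

[9] P. Mann, V. A. Smith, J. B. O. Mitchell, and S. Dobson, "An exact N-strain epidemic model using bond percolation," arXiv:2607.15513, 2026.

[10] F. Ilahi, I. Hall, and T. House, "A robust numerical framework for multi-strain epidemics," arXiv:2610.15796, 2026.

[11] T. Day and S. Gandon, "Applying population-genetic models in theoretical evolutionary epidemiology," *Ecology Letters*, vol. 10, pp. 876–888, 2007.
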